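# Finding short dual certificates in DC-constrained programming: the threshold is dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem

$$\inf\{g(x):\ x\in[-1,1]^d,\ h_1(x)-h_2(x)\notin Y_+\},$$

where the constraint is known and arbitrary, while $g$ is convex, 1-Lipschitz and given by a first-order oracle. Suppose that $N$ well-chosen oracle calls would prove some lower bound on the infimum. We ask how many calls are needed to prove that bound within $\varepsilon$ when the right calls are not known. Other computations are not counted. If $d\le4$, then $O_\eta(N\varepsilon^{-\eta})$ calls suffice for every $\eta>0$. This fails for every $d\ge5$: up to logarithms, $N^{3/2}$ calls can be necessary at accuracy $\varepsilon=N^{-2}$, even for randomized algorithms. For $d=5$ the exponent $3/2$ is exact. The case $d=4$ rests on an almost linear incidence bound for points and half-spaces of $\mathbb R^4$ with polynomially bounded integer data.

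*Mathematics Subject Classification.* 90C26, 90C60, 49N15, 52C10.

*Key words and phrases.* DC-constraint, duality, optimality certificate, oracle complexity, incidences.

## 1. Introduction

Duality in DC-programming aims to settle a nonconvex problem by means of convex information. A general model is

$$(\mathcal Q)\qquad \inf\{g_1(x)-g_2(x):\ h_1(x)-h_2(x)\notin Y_+\},$$

where $g_1,g_2$ are convex functions and $h_1,h_2$ are mappings that are convex with respect to a cone $Y_+$. Laghdir, Benkenza and Najeh [10], following Lemaire [11] and Lemaire and Volle [12], expressed its value as an infimum of values of convex programs.

Each point of their dual problem gives an upper bound. A proof of global optimality needs lower bounds, which can be obtained by replacing the convex part of the objective by the maximum of $N$ affine minorants. Such certificates were studied for general feasible sets in [3]. Their length, like the cost of the centerpoint method of Basu and Oertel [4], is controlled there by the Helly number of the feasible set. For a DC-constraint this number may be infinite even when the instance at hand has a short certificate.

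The question of this paper is the following: *when a short certificate exists, can it be found at a cost close to its length?* For Lipschitz optimization, the cost of certification has been determined instance by instance in [2] and [17]. Bounds on the number of cuts for smooth DC functions are given in [15].

We answer the question for a Lipschitz convex objective given by an oracle, over an arbitrary known subset of $[-1,1]^d$. Up to a factor $\varepsilon^{-o(1)}$ in the number of oracle calls, the answer is positive **if and only if $d\le4$**. In dimension five the worst-case cost is $N^{3/2}$ up to logarithms (Theorem 4.1). A known concave term in the objective is absorbed by one more variable (Corollary 4.3).

Our algorithm keeps a list of primal points that are not yet excluded and a list of affine functions that are not yet refuted. If many of the functions are positive at many of the points, a single call shortens one of the lists substantially. The problem thus becomes one of finding large complete bipartite graphs among incidences of points and half-spaces. This use of such graphs is in the spirit of Nisan and Wigderson [14].

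For $n$ points and $n$ half-spaces without a fixed complete bipartite graph, Chan and Har-Peled [5] bound the number of incidences by $O(n)$ for $d\le3$ and by $O(n^{4/3})$ for $d=4,5$. The exponent $4/3$ is attained in dimension five by a lifting used by Erickson [9]. In dimension four it is the best exponent that we know of in the literature, already for vertices and facets of polytopes [6, 8]. Our main step lowers it to $1+o(1)$ for polynomially bounded integer data (Corollary 4.4). The proof passes to a limit and studies the normal cones of a convex cone in $\mathbb R^5$.

## 2. Notations and definitions

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm, $g^*$ for the Legendre–Fenchel conjugate, and $\operatorname{ri}$ for relative interior. The cardinality of a finite set $A$ is $|A|$. We put $\Omega=[-1,1]^d$. The letters $c,C$ denote positive constants that depend at most on $d$ and $\eta$.

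A *configuration* $(P,\mathcal L)$ consists of a nonempty finite set $P\subset\mathbb R^d$ and a nonempty finite set $\mathcal L$ of affine functions. An *incidence* is a pair $(x,\ell)\in P\times\mathcal L$ with $\ell(x)>0$.

Let $\mu,\nu$ be the uniform probabilities on $P,\mathcal L$. For $A\subset P$ and $B\subset\mathcal L$, let $e(A,B)$ be the $\mu\otimes\nu$-measure of the incidences in $A\times B$. The *density* of the configuration is $e(P,\mathcal L)$. The *degree* of a point is the $\nu$-measure of the functions incident to it, and the degree of a function is defined symmetrically. A *block* is a nonempty product $A\times B$ consisting of incidences only.

## 3. Primal problem and preliminary results

Let $S$ be any nonempty subset of $\Omega$, for instance

$$S=\{x\in\Omega:\ h_1(x)-h_2(x)\notin Y_+\}.$$

Let $g:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz. The primal problem is

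$$(\mathcal P)\qquad \alpha:=\inf_{x\in S}g(x).$$

An algorithm knows $S$. A *call* at $z\in\mathbb R^d$ returns $g(z)$ and some $p\in\partial g(z)$, hence the *cut* $x\mapsto g(z)+\langle p,x-z\rangle$. Cuts $a_1,\dots,a_T$ *certify* the bound $\inf_S\max_i a_i$. No larger bound follows from these answers, because $\max_i a_i$ is itself a convex 1-Lipschitz function consistent with them.

The dual problem of order $N$ is

$$(\mathcal D_N)\qquad \alpha_N:=\sup_{x_1^*,\dots,x_N^*}\ \inf_{x\in S}\ \max_{i\le N}\ \{\langle x_i^*,x\rangle-g^*(x_i^*)\}.$$

Any $N$ calls, however chosen, certify at most $\alpha_N$. Moreover $\alpha_N\uparrow\alpha$, since the maximum of the cuts at the points of an $r$-net of $\Omega$ is at least $g-2r$ on $\Omega$.

We use two classical theorems.

**Theorem 3.1** (centerpoint theorem [16]). *For every nonempty finite $A\subset\mathbb R^d$ there is $z\in\operatorname{conv}A$ such that each closed half-space containing $z$ contains at least $|A|/(d+1)$ points of $A$.*

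**Theorem 3.2** (shallow cuttings [13]). *Consider $n$ nonvertical hyperplanes in general position in $\mathbb R^d$, and let $1\le r\le n$ and $k\ge0$. The points lying above at most $k$ hyperplanes can be covered by at most $Cr^{\lfloor d/2\rfloor}(1+kr/n)^{\lceil d/2\rceil}$ possibly unbounded simplices, the interior of each of which meets at most $n/r$ hyperplanes.*

The next lemma is a form of the bound in [5]. We include its proof.

**Lemma 3.1.** *Let $d\ge4$ and $s=\lfloor d/2\rfloor$. A configuration of density $\delta>0$ has a block with $\mu(A),\nu(B)\ge c\,\delta^{(s+1)/2}$.*

*Proof.* After a perturbation preserving the incidences, no function vanishes at a point of $P$ or has zero last coefficient. Reflecting the last coordinate if necessary, the functions with positive last coefficient carry at least half of the incidences. Replace the others by functions of this kind that are negative on $P$. Incidence now means that a point lies above a hyperplane, and point–hyperplane duality allows us to exchange the two sides.

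Let $0<\rho\le2$. Apply Theorem 3.2 with $r=4/\rho$, after repeating and perturbing the hyperplanes. It gives:

(3.1) The points of degree at most $\rho$ fall into at most $C\rho^{-s}$ classes, and the functions that change sign on a given class have measure at most $\rho/4$.

Suppose that the points of degree greater than $\rho$ carry incidences of measure at least $e>0$. For some $j\ge1$, those with degree in $(2^{j-1}\rho,2^j\rho]$ carry at least $2^{-j}e$, so they have measure at least $4^{-j}e/\rho$. Apply (3.1) to them with $2^j\rho$. Let $A$ be the largest class and $B$ the set of functions positive on $A$. Since $s\ge2$,

$$\mu(A)\ge c\,e\rho^{s-1},\qquad \nu(B)\ge\rho/2.\tag{3.2}$$

Taking $\rho=e=\delta/2$ and exchanging the sides, we see that every such configuration of density $\delta$ has a block with

$$\mu(A)\ge\delta/4,\qquad\nu(B)\ge c\,\delta^s.\tag{3.3}$$

Now put $\rho=\sqrt\delta$. If the points of degree greater than $\rho$ carry at least $\delta/2$, then (3.2) concludes the proof. Otherwise let $A_i$ be the classes in (3.1), and let $B_i$ consist of the functions incident to some point of $A_i$. Then $\nu(B_i)\le2\rho$. Since $\sum_i(\mu(A_i)+\rho^s)\le C$, some $i$ satisfies

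$$e_i:=e(A_i,B_i)\ge c\,\delta(\mu(A_i)+\rho^s).$$

Applying (3.3) to $(A_i,B_i)$ gives a block with

$$\mu(A)\ge\frac{e_i}{4\nu(B_i)}\ge c\,\delta\rho^{s-1},\qquad 
\nu(B)\ge c\Big(\frac{e_i}{\mu(A_i)}\Big)^s\nu(B_i)^{1-s}\ge c\,\delta^s\rho^{1-s}.$$

Both bounds equal $c\,\delta^{(s+1)/2}$. □

## 4. The main result

We begin with the statement that is special to dimension four, written in homogeneous coordinates. For $A,B\subset\mathbb R^5$ put

$$M(A,B)=\sup\{|\langle x,h\rangle|:\ x\in A,\ h\in B\}.$$

**Lemma 4.1.** *Let $\eta>0$ and $W=[-1,1]^5$. There are no Borel probabilities $\mu,\nu$ on $W$ and $\pi$ on $W\times W$ such that*

1) *$\langle x,h\rangle\ge0$ on $\operatorname{supp}\mu\times\operatorname{supp}\nu$;*
2) *$\langle x,h\rangle=0$ for $\pi$-almost every $(x,h)$;*
3) *$\pi(A\times B)\le\sqrt{\mu(A)\nu(B)}\,M(A,B)^\eta$ for all nonempty Borel sets $A,B$.*

*Proof.* Suppose that they exist. By 3), $\pi$ is carried by $\operatorname{supp}\mu\times\operatorname{supp}\nu$. By 3) and the Cauchy–Schwarz inequality, if $M(A_i,B_i)\le\rho$ for all $i$, then

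$$\pi\Big(\bigcup_iA_i\times B_i\Big)\le\rho^\eta\Big(\sum_i\mu(A_i)\Big)^{1/2}\Big(\sum_i\nu(B_i)\Big)^{1/2}.\tag{4.1}$$

Let $K=\operatorname{supp}\mu$ and $K^+=\{h:\langle x,h\rangle\ge0\text{ for all }x\in K\}$. For $x\in K$ and $h\in K^+$ put

$$N_x=K^+\cap x^\perp,\qquad F(h)=\operatorname{span}(K\cap h^\perp).$$

The compact-valued maps $x\mapsto N_x\cap W$ and $h\mapsto(K\cap h^\perp)\cup\{0\}$ have closed graphs. Hence they are Borel, as are the spans and coordinates derived from them below.

Let $\pi_1$ be the first marginal of $\pi$, and $\pi_x$ the conditional law of $h$ given $x$. We consider only points $x$ in a Borel subset of $K$ of full $\pi_1$-measure on which $\pi_x$ is carried by $N_x\cap\operatorname{supp}\nu$.

*Step 1. For almost every $x$, the law of $F(h)$ under $\pi_x$ has no atom.*

Let $G_k$ be the set of pairs $(x,h)$, with $h\in\operatorname{supp}\nu$, such that $\pi_x\{h':F(h')=F(h)\}\ge1/k$. Measure the distance between subspaces by the operator norm of the difference of their orthogonal projections. Partition the set of subspaces into finitely many Borel sets $\Gamma_i$ of diameter at most $\rho$, and put

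$$B_i=\{h\in\operatorname{supp}\nu:F(h)\in\Gamma_i\},\qquad A_i=\{x:\pi_x(B_i)\ge1/k\}.$$

The products $A_i\times B_i$ cover $G_k$. The $B_i$ are disjoint, and each $x$ belongs to at most $k$ sets $A_i$.

If $x\in A_i$, then $x\in F(h')$ for some $h'\in B_i$. Every $h\in B_i$ is orthogonal to $F(h)$, so $|\langle x,h\rangle|\le5\rho$. Thus (4.1) gives $\pi(G_k)\le\sqrt k\,(5\rho)^\eta$. Letting $\rho\to0$ proves the claim.

*Step 2. For almost every $x$, the cone $N_x$ has dimension three, and*

$$h'+h''\in\operatorname{ri}N_x\quad\text{for }\pi_x\otimes\pi_x\text{-almost every }(h',h'').\tag{4.2}$$

The map $F$ is constant on the relative interior of each face of $N_x$. By Step 1 these relative interiors are $\pi_x$-null. They partition $N_x$, so $N_x$ has uncountably many faces. A closed convex cone of dimension at most two has finitely many faces. Hence $\dim N_x\ge3$, and every face of dimension at most two is null.

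If $x\ne0$ and $\dim N_x\ge4$, then $x$ spans the orthogonal complement of a four-dimensional face of $K^+$. There are only countably many such faces. Each line $\Lambda$ through the origin is $\pi_1$-null, since 2) and 3) give

$$\pi_1(\Lambda)\le\pi(\{0\}\times W)+\pi(\Lambda\times\Lambda^\perp)=0.$$

Therefore $x\neq0$ and $\dim N_x=3$ almost everywhere.

This cone is pointed, because otherwise it would have finitely many faces. A nonzero element $h'$ of a pointed three-dimensional cone lies in finitely many proper faces. These are null, and $h'+h''\in\operatorname{ri}N_x$ whenever $h''$ lies outside their union. This proves (4.2).

*Step 3. A monotone parametrization.*

Here we use the idea, going back to Anderson and Klee [1], that points with large normal cones lie on sets of low dimension.

The plane $T_x=N_x^\perp$ contains $x$. After permuting coordinates and changing their signs, there is a set of positive $\pi_1$-measure on which $T_x$ is a graph over the first two coordinates and the first coordinate of $x$ is positive. On this set write

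$$x=\lambda(1,t,v),\qquad(0,1,w)\in T_x,\qquad 0<\lambda\le1,\quad v,w\in\mathbb R^3.$$

An element $h\in T_x^\perp$ is determined by the vector $\varphi\in\mathbb R^3$ of its last three coordinates. The image $C_x\subset\mathbb R^3$ of $N_x$ is a closed convex cone with nonempty interior.

By countability and Lusin's theorem, there are a compact set $\Sigma$ with $\pi_1(\Sigma)>0$ and a closed ball, with centre $\varphi_0$ and radius $r>0$, such that:

- the ball is contained in $C_x$ for all $x\in\Sigma$;
- $t$, $v$, $w$ and the intersection of $C_x$ with the unit ball are continuous on $\Sigma$, the last in the Hausdorff metric;
- the function $\sigma=\langle\varphi_0,w\rangle$ has oscillation at most $1$ on $\Sigma$.

For $x,x'\in\Sigma$ put

$$D=v'-v-(t'-t)w,\qquad D'=v-v'-(t-t')w'.$$

Then $D+D'=(t'-t)(w'-w)$. For $h\in N_x$ we have

$$0\le\langle x',h\rangle=\lambda'\langle\varphi,D\rangle.\tag{4.3}$$

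Applying this to all $\varphi$ in the fixed ball gives $r|D|\le\langle\varphi_0,D\rangle$, and likewise for $D'$. Hence

$$r(|D|+|D'|)\le(t'-t)(\sigma'-\sigma).\tag{4.4}$$

If $t=t'$ or $\sigma=\sigma'$, then $D=D'=0$, and (4.3) gives $N_x=N_{x'}$. So $w$ and $C_x$ are functions of $\sigma$, continuous by compactness. We write them as $w(\sigma)$ and $C(\sigma)$. It also follows that $\sigma<\sigma'$ implies $t<t'$. Using $D+D'=(t'-t)(w'-w)$, we obtain

$$\langle\varphi,w(\sigma')-w(\sigma)\rangle\ge0
\quad\text{if }\sigma\le\sigma'\text{ and }\varphi\in C(\sigma)\cap C(\sigma').\tag{4.5}$$

Finally, an element of $N_x\cap N_{x'}$ is orthogonal to both $(0,1,w)$ and $(0,1,w')$. Thus

$$\langle\varphi,w'-w\rangle=0\quad\text{if }h\in N_x\cap N_{x'}.\tag{4.6}$$

*Step 4. Few scales are active.*

Let $x\in\Sigma$ and $h\in N_x$. Call $j\ge0$ *right-active* for $(x,h)$ if there is $x'\in\Sigma\cap h^\perp$ with

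$$2^{-j-1}<\sigma'-\sigma\le2^{-j}.$$

Define *left-active* using $\sigma-\sigma'$, and call $j$ *active* if it is either.

We claim that if $h'+h''\in\operatorname{ri}N_x$, then only finitely many $j$ are right-active for both $(x,h')$ and $(x,h'')$. Let $\varphi_1,\varphi_2$ correspond to $h',h''$. For some $\kappa>0$, the three vectors

$$\varphi_1+\varphi_2-\kappa\varphi_0,\qquad\varphi_1+\tfrac\kappa2\varphi_0,\qquad\varphi_2+\tfrac\kappa2\varphi_0$$

are interior to $C(\sigma)$. By convexity and continuity they belong to $C(\sigma')$ for all $\sigma'\in\sigma(\Sigma)$ near $\sigma$.

Suppose that a large $j$ is right-active for both pairs, with witnesses at $\sigma_1$ and $\sigma_2$. We may assume $\sigma_1\le\sigma_2$, and then $\sigma_2-\sigma_1<\sigma_1-\sigma$. By (4.5) and (4.6),

$$\langle\varphi_2,w(\sigma_1)-w(\sigma)\rangle
=\langle\varphi_1+\varphi_2,w(\sigma_1)-w(\sigma)\rangle\ge\kappa(\sigma_1-\sigma),$$

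$$\langle\varphi_2,w(\sigma_2)-w(\sigma_1)\rangle\ge-\tfrac\kappa2(\sigma_2-\sigma_1).$$

Adding gives $\langle\varphi_2,w(\sigma_2)-w(\sigma)\rangle>0$, contrary to (4.6). This proves the claim. The left-active case is symmetric.

By (4.2) and dominated convergence,

$$\big(\pi_x\{h:\ j\text{ is right-active}\}\big)^2\to0\qquad(j\to\infty)$$

for almost every $x\in\Sigma$, and likewise on the left. Integrating in $x$,

$$\pi\{(x,h):\ x\in\Sigma,\ j\text{ is active}\}\to0.\tag{4.7}$$

*Step 5. The contradiction.*

Choose $\tau\in(0,1)$ so small that $\sum_{i\le\tau J}\binom Ji2^i\le2^{\eta J}$ for all $J$. By (4.7) and Markov's inequality, for every large $J$ there is a compact set $G$ of pairs $(x,h)$, with $x\in\Sigma$ and $h\in N_x\cap W$, such that $\pi(G)\ge\pi_1(\Sigma)/2$ and each pair has at most $\tau J$ active scales in $\{0,\dots,J-1\}$. Put

$$A_i=\{x\in\Sigma:\ i2^{-J}\le\sigma<(i+1)2^{-J}\},\qquad
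B_i=\{h:\ (x,h)\in G\text{ for some }x\in A_i\}.$$

These sets are countable unions of compact sets, and their products cover $G$. By (4.3) and (4.4), $M(A_i,B_i)\le C_\Sigma2^{-J}$ with $C_\Sigma$ independent of $J$.

To bound the overlap of the $B_i$, we use an elementary fact. If all distances between distinct points of a set of reals lie in $\bigcup_{j\in E}(2^{-j-1},2^{-j}]$, with $E$ finite, then the set has at most $2^{|E|}$ points. Indeed, with $j=\min E$ it is covered by two intervals of length $2^{-j-1}$, and induction applies to each.

Fix $h$. For each even $i$ with $h\in B_i$, choose $x_i\in A_i$ with $(x_i,h)\in G$. The distances between the numbers $\sigma(x_i)$ lie in $(2^{-J},1]$. Hence at most $2^{|E|}$ of these pairs have the same set $E$ of active scales below $J$. Their total number is therefore at most $2^{\eta J}$. The same holds for odd $i$, so $\sum_i\nu(B_i)\le2^{\eta J+1}$. Now (4.1) gives

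$$\pi_1(\Sigma)/2\le(C_\Sigma2^{-J})^\eta\,2^{(\eta J+1)/2}.$$

The right-hand side tends to zero, a contradiction. □

We can now improve Lemma 3.1 in dimension four.

**Proposition 4.1.** *Let $\eta>0$ and $U\ge2$. Consider a configuration in $\mathbb R^4$ of density $\delta>0$, whose coordinates and coefficients are integers of absolute value at most $U$. Then it has a block with*

$$\mu(A),\ \nu(B)\ge c\,\delta\,U^{-\eta}.$$

*Proof.* Identify a point $y$ with $x=(1,y)\in\mathbb Z^5$, and a function $\ell$ with the vector $h\in\mathbb Z^5$ for which $\langle x,h\rangle=-\ell(y)$. If $A\times B$ contains an incidence, then $1\le M(A,B)\le5U^2$. For such a product put

$$\Phi(A,B)=\frac{e(A,B)}{\sqrt{\mu(A)\nu(B)}\,M(A,B)^\eta}.$$

Call the product *extremal* if no subproduct has a larger value of $\Phi$.

We first show that every extremal product, regarded as a configuration, has density at least some $\delta_0(\eta)>0$. Otherwise take a sequence of extremal products $A_n\times B_n$ with densities tending to zero.

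Divide the vectors of $B_n$ by $M(A_n,B_n)$. Choose in $A_n$ a basis of its span with maximal volume. By Cramer's rule, all vectors of $A_n$ have coordinates in $[-1,1]$ in this basis. Represent each $h\in B_n$ by its scalar products with the basis vectors, which also lie in $[-1,1]$. After padding with zeros, both sets are mapped into $W$ and their mutual scalar products are preserved.

Let $\mu_n,\nu_n,\pi_n$ be the images of the uniform probabilities on $A_n$, on $B_n$ and on their incidences. Extremality says that they satisfy condition 3) of Lemma 4.1. Pass to weak limits $\bar\mu,\bar\nu,\bar\pi$ along a subsequence.

Condition 3) holds in the limit for compact sets, by the portmanteau theorem applied to shrinking neighbourhoods. It extends to Borel sets by inner regularity. The open set $\{\langle x,h\rangle<0\}$ is $\bar\mu\otimes\bar\nu$-null because the densities tend to zero, which gives 1). Finally, $\bar\pi$ is carried by $\{\langle x,h\rangle\le0\}$ and, by 3), by the product of the supports. This gives 2) and contradicts Lemma 4.1.

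We return to the given configuration. Discarding the points and functions of degree less than $\delta/4$ leaves incidences of measure at least $\delta/2$. Since $|P|,|\mathcal L|\le(2U+1)^5$, the nonzero degrees lie in $O(\log U)$ dyadic intervals. So there are $a,b\ge\delta/4$, a set $A_0$ of points with original degrees in $(a/2,a]$, and a set $B_0$ of functions with original degrees in $(b/2,b]$, such that

$$e(A_0,B_0)\ge c\,\delta/\log^2U,\qquad\mu(A_0)\le2\delta/a,\qquad\nu(B_0)\le2\delta/b.$$

Let $A_1\times B_1$ maximize $\Phi$ among the subproducts of $A_0\times B_0$. Then

$$\sqrt{\mu(A_1)\nu(B_1)}\ge\Phi(A_1,B_1)\ge\Phi(A_0,B_0)\ge c\sqrt{ab}\,U^{-3\eta}.$$

This product is extremal, so its density is at least $\delta_0$. By Lemma 3.1 it contains a block with $\mu(A)\nu(B)\ge c\,ab\,U^{-6\eta}$. The degree bounds force $\nu(B)\le a$ and $\mu(A)\le b$. Therefore both measures are at least $c\,\delta U^{-6\eta}$. It remains to replace $\eta$ by $\eta/6$. □

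The lower bound uses the grid of Elekes [7], lifted to $\mathbb R^5$ as in [9], together with an objective that hides the useful cuts.

**Proposition 4.2.** *Let $d\ge5$, let $N$ be large and put $\varepsilon=N^{-2}$. There are a set $S=\{x\in\Omega:h_1(x)-h_2(x)<0\}$, with $h_1,h_2$ real-valued and convex, and a family of convex 1-Lipschitz objectives with oracles, such that:*

1) *for each objective, some $N$ calls certify a bound of at least $2\varepsilon$;*
2) *if a randomized algorithm makes at most $T$ calls and, for each objective, certifies a positive bound with probability at least $2/3$, then $T\ge cN^{3/2}(\log N)^{-5/2}$.*

*Proof.* We regard $\mathbb R^5$ as a coordinate subspace of $\mathbb R^d$. Let $k$ be the largest integer with $24k^2\log k\le N$, where $\log$ is the natural logarithm. Consider the $k^3$ integer points $p=(i,j)$ with $1\le i\le k$ and $1\le j\le k^2$. Consider also the lines $j=ai+b$ with integers $1\le a\le k$ and $|b|\le k^2$. There are at most $3k^3$ lines. Each point lies on $k$ lines, and each line contains at most $k$ points.

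With $u=i/k$ and $v=j/k^2$, put $V_p=(u,v,u^2,uv,v^2)$. For each line $L$, expanding the square defines an affine function $\ell_L$ with

$$\ell_L(V_p)=\Big(v-\frac ak u-\frac b{k^2}\Big)^2,\qquad1\le|\nabla\ell_L|\le4.$$

This value is $0$ if $p\in L$, and at least $k^{-4}$ otherwise. Take

$$h_1(x)=|x|^2-\varepsilon^2,\qquad h_2(x)=\max_p\{2\langle V_p,x\rangle-|V_p|^2\}.$$

Then $S$ consists of the points of $\Omega$ at distance less than $\varepsilon$ from some $V_p$.

For a set $\mathcal F$ of lines define

$$K_{\mathcal F}=\operatorname{conv}\Big\{\frac{V_p+V_{p'}}2:\ p\ne p',\text{ no line of }\mathcal F\text{ contains both}\Big\},\qquad
g_{\mathcal F}=\operatorname{dist}(\cdot,K_{\mathcal F}).$$

Vertical pairs show that $K_{\mathcal F}\ne\emptyset$. The oracle returns the gradient outside $K_{\mathcal F}$ and the subgradient $0$ on $K_{\mathcal F}$.

Choose each line for $\mathcal F$ independently with probability $\vartheta=4(\log k)/k$. The probability that some point is uncovered is at most $k^3e^{-k\vartheta}=1/k$. Also $\mathbb E|\mathcal F|\le N/2$. By Chebyshev's inequality, for large $N$ the set $\mathcal F$ covers all points and has at most $N$ lines with probability at least $3/4$. Our family consists of the corresponding functions $g_{\mathcal F}$.

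1) For $L\in\mathcal F$ we have $\ell_L\ge k^{-4}/2$ on $K_{\mathcal F}$. Let $y$ minimize $\ell_L$ on this set. The call at $y-\nabla\ell_L$ returns the cut $(\ell_L(y)-\ell_L)/|\nabla\ell_L|$, which is at least $k^{-4}/8$ at $V_p$ for every $p\in L$. These calls certify at least $k^{-4}/8-\varepsilon\ge2\varepsilon$.

2) Run the algorithm for at most $T$ calls on the unconditioned random set $\mathcal F$. It certifies a positive bound with probability at least $1/2$. We answer the calls by inspecting lines only when needed. Let $\mathcal R$ be the set of lines found so far to belong to $\mathcal F$.

Given a call at $z$, let $y$ be its projection onto $K_{\mathcal R}\supset K_{\mathcal F}$. By Carathéodory's theorem, $y$ is a convex combination of the midpoints of at most six pairs allowed in $K_{\mathcal R}$. Inspect the at most six lines of the grid containing one of these pairs. If none belongs to $\mathcal F$, then $y$ is also the projection onto $K_{\mathcal F}$, and the answer is determined. Otherwise update $\mathcal R$ and repeat.

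Conditionally on the past, a newly inspected line belongs to $\mathcal F$ with probability $\vartheta$. Thus a round finds at most $6\vartheta$ lines on average, and is repeated with probability at most $6\vartheta\le1/2$. At the end, $\mathbb E|\mathcal R|\le12\vartheta T$.

Every cut returned is nonpositive on the final set $K_{\mathcal R}$. So if a cut is positive at two points $V_p,V_{p'}$, then $p,p'$ lie on a common line of $\mathcal R$. Certifying a positive bound therefore requires $k^3\le T+k|\mathcal R|$. Taking expectations,

$$k^3/2\le T(1+48\log k).$$

Since $k\ge c\sqrt{N/\log N}$, the result follows. □

We can now prove the main theorem.

**Theorem 4.1.** *There is a deterministic algorithm with the following property. Given a nonempty $S\subset\Omega$, an integer $N\ge1$, a number $\varepsilon\in(0,1/2)$ and an oracle for a convex 1-Lipschitz function $g$, it returns cuts certifying a bound $\beta\ge\alpha_N-\varepsilon$. Its number of calls is at most*

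1) *$C\,N\varepsilon^{-\eta}$ for every $\eta>0$, with $C=C(\eta)$, if $d\le4$;*
2) *$C\,N^{(\lfloor d/2\rfloor+1)/2}\log^3(1/\varepsilon)$, with $C=C(d)$, if $d\ge5$.*

*For $d\ge5$, large $N$ and $\varepsilon=N^{-2}$, every algorithm achieving this guarantee with probability at least $2/3$ needs $cN^{3/2}(\log N)^{-5/2}$ calls in the worst case. Hence a bound as in 1) is possible exactly when $d\le4$, and the exponent $3/2$ in 2) is optimal when $d=5$.*

*Proof.* The lower bound is Proposition 4.2. We construct the algorithm.

*Discretization.* Put $q=\lceil5d/\varepsilon\rceil$. Round each $x\in S$ to a nearest point $\hat x\in q^{-1}\mathbb Z^d\cap\Omega$, and let $P$ be the set of rounded points. A *candidate* is a function $\ell(x)=\langle p,x\rangle+b$ with coefficients in $q^{-1}\mathbb Z$, where $p\in\Omega$ and $|b|\le3d$. There are at most $Cq^{d+1}$ points and candidates.

Every configuration of such points and candidates with density at least $1/(4N)$ has a block containing a fraction at least $\gamma$ of each side, where

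$$\gamma=cN^{-1}q^{-\eta/2}\quad(d\le4),\qquad
\gamma=cN^{-(\lfloor d/2\rfloor+1)/2}\quad(d\ge5).\tag{4.8}$$

The second case is Lemma 3.1. The first is Proposition 4.1 with $\eta/4$ and $U=3dq^2$, after clearing denominators and adding zero coordinates.

*Testing a level $t$.* Start with $R=P$ and with no candidate refuted. The test runs in phases, and it *succeeds* when $R$ is empty. At the start of a phase put $m=|R|$. While $|R|>m/2$, do the following.

(a) Let $\mathcal L$ be the set of unrefuted candidates that are positive at $m/(4N)$ or more points of $R$. If $\mathcal L=\emptyset$, the test stops and *fails*.

(b) Choose a block $A\times B$ of $(R,\mathcal L)$ maximizing $\min(|A|/|R|,|B|/|\mathcal L|)$. Call the oracle at a centerpoint $z$ of $A$, obtaining $p\in\partial g(z)$.

(c) If $g(z)>t$, delete from $R$ all $x$ with $\langle p,x-z\rangle\ge0$. If $g(z)\le t$, refute all candidates in $B$.

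The configuration in (b) has density at least $1/(4N)$. By (4.8) and Theorem 3.1, each call removes either a fraction $\gamma/(d+1)$ of $R$ or a fraction $\gamma$ of $\mathcal L$. Neither set grows during a phase. So a phase uses at most $C\gamma^{-1}\log q$ calls, and the test uses at most $C\gamma^{-1}\log^2q$.

If the test succeeds, the maximum of its cuts exceeds $t$ on $P$. They therefore certify at least $t-d/q$ on $S$.

Suppose that it fails, and that $|t-g(0)|\le2d$. Let $S_0\subset S$ contain one preimage of each point of the final set $R$. We claim that for any affine minorants $a_1,\dots,a_N$ of $g$,

$$\max_i a_i\le t+3d/q\quad\text{at more than half of the points of }S_0.\tag{4.9}$$

Discard those $a_i$ that nowhere exceed $t$ on $\Omega$. The others have slopes of norm at most $1$ and satisfy $-d\le a_i(0)-t\le2d$. Rounding their coefficients gives candidates $\ell_i$ with

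$$a_i-t-(d+1)/q\le\ell_i\le a_i-t\quad\text{on }\Omega.$$

No $\ell_i$ is ever refuted. Indeed, $\ell_i\in B$ implies $\ell_i(z)>0$, since $z\in\operatorname{conv}A$, and hence $g(z)>t$.

At failure, the $\ell_i$ are therefore together positive at fewer than $m/4<|R|/2$ points of $R$. On the other hand, $a_i(x)>t+3d/q$ with $x\in S$ implies $\ell_i(\hat x)>0$. This proves (4.9).

*Bisection.* Call the oracle at $0$. Its cut certifies at least $t_-=g(0)-2d$. The test at $t_+=g(0)+2d$ must fail, because $g<t_+$ on $\Omega$. Bisect the interval, moving $t_-$ after each success and $t_+$ after each failure, until $t_+-t_-\le1/q$. This takes $O(\log q)$ tests.

Let $\beta$ be the bound certified by all the cuts. Then $\beta\ge t_--d/q$, so $t_++3d/q\le\beta+\varepsilon$. By (4.9), the set $S_0$ from the test at the final $t_+$ satisfies

$$\max_{i\le N}a_i\le\beta+\varepsilon\quad\text{at more than half of its points},\tag{4.10}$$

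for any $N$ affine minorants of $g$. In particular $\alpha_N\le\beta+\varepsilon$. The total number of calls is at most $C\gamma^{-1}\log^3q$, which gives 1) and 2). □

**Remark 4.1.** The algorithm does not depend on $\eta$. The constant in 1) comes from a compactness argument, and we give no estimate for it. We do not determine the exact exponent for $d\ge6$, nor whether $\varepsilon^{-\eta}$ can be replaced by a power of $\log(1/\varepsilon)$ when $d=4$.

Running the algorithm for $N=1,2,4,\dots$ removes the need to know the length of the certificate.

**Corollary 4.1.** *Let $d\le4$. There is an algorithm, given only $S$, $\varepsilon$ and the oracle, with the following property for all $N$ and $\eta>0$. If some $N$ calls certify a bound $\beta_0$, then its first $C(\eta)N\varepsilon^{-\eta}$ calls certify at least $\beta_0-\varepsilon$.*

A certificate that excludes all poor feasible points also leads to a primal solution.

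**Corollary 4.2.** *Suppose that $N$ affine minorants of $g$ have maximum greater than $\alpha+\varepsilon$ at every $x\in S$ with $g(x)>\alpha+2\varepsilon$. Then the algorithm of Theorem 4.1, followed by $k$ further calls, finds $x\in S$ with $g(x)\le\alpha+2\varepsilon$ with probability at least $1-2^{-k}$.*

*Proof.* Since $\beta\le\alpha$, (4.10) shows that more than half of the points of $S_0$ have this property. Evaluate $g$ at $k$ independent uniform points of $S_0$ and keep the best. □

For problem $(\mathcal Q)$ with its DC objective we obtain the following.

**Corollary 4.3.** *Let $n\le3$, and let $S\subset[-1,1]^n$ be a known nonempty feasible set of $(\mathcal Q)$, for any cone $Y_+$. Assume that $g_2$ is known with $|g_2|\le1$ on $S$, and that $g_1$ is convex, 1-Lipschitz and given by an oracle. Then $C(\eta)N\varepsilon^{-\eta}$ calls certify a lower bound for $(\mathcal Q)$ of at least*

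$$\sup_{x_1^*,\dots,x_N^*}\ \inf_{x\in S}\Big(\max_{i\le N}\{\langle x_i^*,x\rangle-g_1^*(x_i^*)\}-g_2(x)\Big)-\varepsilon.$$

*Proof.* Apply Theorem 4.1, with accuracy $\varepsilon/\sqrt2$, to the function $(g_1(x)-r)/\sqrt2$ on the set $\{(x,g_2(x)):x\in S\}\subset\mathbb R^{n+1}$. □

Finally, Proposition 4.1 has purely geometric consequences.

**Corollary 4.4.** *Let $\eta>0$ and $U\ge2$.*

1) *Consider $m$ points and $n$ open half-spaces of $\mathbb R^4$, given by integers of absolute value at most $U$. If no $k$ points lie in $k$ common half-spaces, there are at most $C(\eta)\,k(m+n)U^\eta$ incidences.*
2) *A four-dimensional polytope with $f_0$ vertices, all in $\{0,\dots,U\}^4$, and with $f_3$ facets has at most $C(\eta)(f_0+f_3)U^\eta$ vertex–facet incidences.*

*Proof.* 1) If there are $I>0$ incidences, Proposition 4.1 gives a block with $|A|\ge cU^{-\eta}I/n$ and $|B|\ge cU^{-\eta}I/m$. One of these cardinalities is less than $k$.

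2) Each facet is defined by an inequality $\ell\ge0$ with integer coefficients of size $O(U^4)$. The half-space $\{\ell<1\}$ contains exactly the vertices of that facet. Three distinct vertices are affinely independent, so they lie in at most two common facets. Apply 1) with $k=3$ and $\eta/4$. □
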